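\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand*{\kw}[1]{\mathop{\textup{\textbf{#1}}}}
\newcommand{\summary}[1]{\textrm{\textbf{\textup{#1}}}}
\newcommand{\bigO}{\mathop{\mathrm{O}}\nolimits}
\providecommand*{\Zset}{\mathbb{Z}}
\newcommand*{\cC}{\mathcal{C}}
\newcommand*{\cN}{\mathcal{N}}
\newcommand{\defeq}{\mathrel{\mathord{:}\mathord{=}}}
\newcommand*{\bari}{\overline{\imath}}
\newcommand*{\barj}{\overline{\jmath}}
\newcommand*{\At}{\mathop{\mathrm{At}}\nolimits}
\newcommand*{\dist}{\mathop{\mathrm{dist}}\nolimits}
\newcommand*{\Exp}{\mathrm{E}}
\spnewtheorem*{delayedproof}{Proof}{\bfseries}{\rmfamily}

\begin{document}

\title{Octagons Are the Only Integer Linear Templates
       with Polynomial-Size Tight SAT Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Integer octagonal constraints are valued because everything they entail
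can be computed efficiently. Polynomial running time does not, however,
separate them from all other integer linear constraints.
We show that unit propagation does.
Call a CNF encoding of a list of constraints \emph{tight} if unit
propagation, started from any selection of the constraints and their
negations, detects unsatisfiability and derives every listed constraint
or negation that is entailed.
Consider a language consisting of bounds on single variables and of the
inequalities with prescribed coefficient vectors and arbitrary binary
right-hand sides. We prove, with no complexity assumption, that it has
polynomial-size tight encodings if and only if all its vectors are
octagonal. Any other vector forces size $m^{\Omega(\log m)}$ for some
lists of $m$ constraints. This holds even for $x - 2y \leq c$, for which
satisfiability is decidable in polynomial time.
For octagonal constraints combined with one-variable congruences whose
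moduli divide $D$, we show that a further factor $D^{\bigO(1)}$ in size
is sufficient and that, when $D$ ranges over the powers of a fixed
integer, a factor $D^{\mathrm{o}(1)}$ is not.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An \emph{integer octagonal constraint}, or \emph{UTVPI constraint},
compares an integer variable, or the sum or difference of two such
variables, with a constant. These constraints are widely used in static
analysis \cite{Mine06} and constraint solving
\cite{JaffarMSY94,LahiriM05,SchuttS10}, because inference on them is
both complete and cheap. Bagnara, Hill and Zaffanella
\cite{BagnaraHZ08} proved that the \emph{tight closure} of a system in
$n$ variables, which records all its octagonal consequences, can be
computed in $\bigO(n^3)$ steps. They stressed the special position of
the class, recalling that a third variable or unrestricted coefficients
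make satisfiability NP-complete \cite{JaffarMSY94,Lagarias85}, and they
proposed to study the cost of combining it with congruences, such as
those of \cite{Granger89}.

It is tempting to conclude that efficient complete inference stops
exactly at octagons. If efficiency means polynomial time, this is false:
de~Vlas \cite{deVlas24} showed that, for fixed $b$, systems of
inequalities $b^i x - b^j y \leq c$ can be solved over the integers in
polynomial time. In this paper we show that the conclusion is true,
unconditionally, if the inference has to be carried out by unit
propagation. This is the setting of a solver that compiles a list of
arithmetic constraints into clauses, once, and then asserts and retracts
them during search. Ideally the clauses should deduce about the listed
constraints whatever the tight closure would. We then call the encoding
\emph{tight}.

In 2002, Strichman, Seshia and Bryant \cite{StrichmanSB02} encoded
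difference constraints by transitivity clauses, whose number can be
exponential. Writing the variables in binary gives small encodings of
octagonal constraints \cite{SeshiaSB07}, but with no guarantee on
propagation. Writing them in unary \cite{TamuraTKB09} propagates well,
but at a cost exponential in the length of the constants.
In 2009, Bessiere, Katsirelos, Narodytska and Walsh
\cite{BessiereKNW09} showed that encodings with complete propagation
correspond to monotone Boolean circuits. For a single inequality on
Boolean variables, small circuits were found by Beimel and Weinreb
\cite{BeimelW06} and small encodings by Bailleux, Boufkhad and Roussel
\cite{BailleuxBR09}.

Our main result, Theorem~\ref{thm:characterization}, concerns languages
given by a set of coefficient vectors, in which right-hand sides are
arbitrary, bounds on single variables are available, and constraints may
be negated. Such a language has tight encodings of polynomial size if
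and only if it is octagonal. We also measure the cost of one-variable
congruences. If all moduli divide $D$, octagons with congruences have
tight encodings of size polynomial in $D$ and the input length
(Theorem~\ref{thm:upper}), and the dependence on $D$ cannot be made
subpolynomial, even for powers of two (Theorem~\ref{thm:lower}).

The upper bound adapts the technique of \cite{BeimelW06}; the main work
is in the lower bound. Our hard systems are solved by one pass of bound
propagation, which is a small monotone \emph{real} circuit in the sense
of Pudl\'ak \cite{Pudlak97}. Hence no argument that also applies to real
circuits can show that they are hard, and the usual forms of Razborov's
method \cite{Razborov85} and of lifting do apply to them
\cite{GargGKS18,Pudlak97}. (For formulas, the two models were separated
explicitly in \cite{deRezendeMNPRV20}.) We follow the gate-by-gate scheme
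of \cite{GargGKS18,LovettMMPZ22} and add a step that works only for
Boolean gates. Almost every system accepted by a gate can be perturbed
at an intermediate numerical scale, and rounding then moves the violated
constraint to a different part of the system.

Section~\ref{sec:preliminaries} fixes the terminology.
Section~\ref{sec:octagons} constructs the encodings for octagonal
constraints. Section~\ref{sec:congruences} proves the lower bound for
difference constraints with congruences, and
Section~\ref{sec:templates} transfers it to every non-octagonal
language. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

All arithmetic variables range over $\Zset$, and all constants are
integers written in binary. A \emph{template} is a vector
$(a_1, \ldots, a_k)$ of $k \geq 2$ non-zero integers with greatest common
divisor $1$. It is \emph{octagonal} if it has the form $(\pm 1, \pm 1)$.
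For a set $\Gamma$ of templates, a \emph{$\Gamma$-atom} is either a
\emph{bound} $\pm x \leq c$ or an inequality
$a_1 x_1 + \cdots + a_k x_k \leq c$ on distinct variables with
$(a_1, \ldots, a_k) \in \Gamma$. The \emph{octagonal atoms} are the
bounds and the inequalities $\pm x \pm y \leq c$; they include the
\emph{difference atoms} $x - y \leq c$. A \emph{congruence atom} has the
form $x \equiv c \pmod{q}$.

Let $\Phi$ be a list of $m$ atoms. A \emph{literal} of $\Phi$ is one of
its atoms or the negation of one. We give each atom a propositional
variable, its \emph{selector}, and identify the literals of $\Phi$ with
the corresponding propositional literals. Satisfiability and entailment
for literals of $\Phi$ always refer to their meaning over $\Zset$.

The size $|H|$ of a CNF formula $H$ is its number of literal occurrences.
\emph{Unit propagation} from a set of literals repeatedly derives a
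literal of a clause once the negations of all its other literals are
available. It reaches a \emph{conflict} if it obtains a literal together
with its negation.

\begin{definition}
\label{def:encoding}
\summary{(Tight encoding.)}
An \emph{encoding} of $\Phi$ is a CNF formula, on the selectors and any
auxiliary variables, such that a truth assignment to the selectors
extends to a model if and only if the $m$ literals it selects are
satisfiable. The encoding is \emph{refuting} if unit propagation reaches
a conflict from every unsatisfiable set of literals of $\Phi$. It is
\emph{tight} if, in addition, unit propagation derives from every
satisfiable set all the literals of $\Phi$ that the set entails.
\end{definition}

A \emph{monotone circuit} consists of inputs, Boolean constants and
binary AND and OR gates. We call all of these gates and count them all in
its size. Let $U_\Phi$ be the monotone Boolean function that has one
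input for each literal of $\Phi$ and accepts exactly the unsatisfiable
sets. The next lemma is essentially due to \cite{BessiereKNW09}.

\begin{lemma}
\label{lem:circuits}
A monotone circuit of size $s$ for $U_\Phi$ can be turned in polynomial
time into a tight encoding of size $\bigO(ms)$.
A refuting encoding $H$ yields a monotone circuit for $U_\Phi$ of size
$\bigO\bigl((|H| + m)^3\bigr)$.
\end{lemma}
\begin{proof}
For each literal $\lambda$, take a copy of the circuit with input
$\lambda$ set to true. Write each gate as implications from its arguments
to its value, and let the output imply $\neg\lambda$. Unit propagation
from $S$ derives $\neg\lambda$ whenever $S \cup \{\lambda\}$ is
unsatisfiable, which gives both the conflicts and the entailed literals.
A satisfiable assignment to the selectors extends to a model by
evaluating the gates.

Conversely, unit propagation on $H$ reaches a conflict exactly from the
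unsatisfiable sets. It stabilizes within $\bigO(|H| + m)$ rounds, and
one round is a monotone circuit of size $\bigO\bigl((|H| + m)^2\bigr)$
on the indicators of the literals obtained so far.
\qed
\end{proof}

\section{Encodings for Octagonal Constraints}
\label{sec:octagons}

We treat octagonal and congruence atoms together. Purely octagonal lists
correspond to $D = 1$.

\begin{theorem}
\label{thm:upper}
Let $\Phi$ be a list of $m$ octagonal and congruence atoms whose
constants have absolute value at most $C \geq 2$ and whose moduli divide
$D$. Then $\Phi$ has a tight encoding that can be constructed in time,
and hence has size, polynomial in $m$, $D$ and $\log C$.
\end{theorem}

The proof needs two lemmas. The first detects a negative path without
ever representing a distance. As in the circuits of \cite{BeimelW06} for
a single threshold, the weights are examined one scale at a time and
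added modulo a small number. In an acyclic graph with a distinguished
source and sink, a \emph{route} is a path from the source to the sink.

\begin{lemma}
\label{lem:routes}
Let an acyclic graph have arc set $E$, integer weights $w(e)$ of absolute
value at most $C \geq 2$, and at most $\ell \geq 1$ arcs in every route.
There is a monotone circuit of size $\bigO(|E| \ell^2 \log C)$,
constructible in polynomial time, that decides whether a set
$X \subseteq E$ contains a route of negative weight.
\end{lemma}

\begin{figure}
\begin{align*}
& \kw{function} \; \texttt{negative\_route}(X) : \kw{bool} \\
& \qquad X_{h+1} := X; \; \mathit{found} := \mathrm{false}; \\
& \qquad \kw{for} \; j := h \; \kw{downto} \; 0 \; \kw{do} \\
& \qquad\qquad \kw{if} \;
    \text{some route $P \subseteq X_{j+1}$ has
          $c_j(P) \bmod M \geq M - \ell$} \\
& \qquad\qquad\qquad \kw{then} \; \mathit{found} := \mathrm{true}; \\
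& \qquad\qquad X_j :=
    \text{the union of the routes $P \subseteq X_{j+1}$ with
          $c_j(P) \bmod M < \ell$}; \\
& \qquad \kw{return} \; \mathit{found};
\end{align*}
\caption{A monotone test for a route of negative weight}
\label{fig:routes}
\end{figure}

\begin{proof}
Let $h$ be least with $2^h > C$, let $M \defeq 2\ell^2 + 2\ell$, and for
a route $P$ let $c_j(P) \defeq \sum_{e \in P} \lceil w(e)/2^j \rceil$.
Then
\begin{equation}
\label{eq:scales}
  w(P)/2^j \leq c_j(P) < w(P)/2^j + \ell,
  \qquad
  c_j(P) \geq 2 c_{j+1}(P) - \ell.
\end{equation}
The circuit executes Figure~\ref{fig:routes}. One iteration amounts to
forward and backward reachability in the product of the graph with the
residues modulo $M$, so it takes $\bigO(|E| M)$ monotone gates.

Suppose that $P \subseteq X$ is a negative route. Then $c_j(P) < \ell$
for all $j$, and $c_0(P) < 0 \leq c_h(P)$. Let $j$ be greatest with
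$c_j(P) < 0$. The route survives the earlier iterations, so
$P \subseteq X_{j+1}$. By~\eqref{eq:scales}, $c_j(P) \geq -\ell$, so
iteration $j$ sets $\mathit{found}$.

Suppose now that $X$ contains no negative route. We show by downward
induction that all routes in $X_{j+1}$ have weight at most
$\ell^2 2^{j+1}$. This is clear for $j = h$. Given the bound, all these
routes satisfy $0 \leq c_j(P) < M - \ell$. Thus iteration $j$ does not set
$\mathit{found}$, and every arc of $X_j$ lies on a route in $X$ of weight
less than $\theta \defeq \ell 2^j$. If $X_j$ is not empty, let $\dist$
denote distance from the source in $X$, and let $\mu \geq 0$ be the
distance of the sink. Give an arc $e$ from $x$ to $y$ the reduced weight
$\dist(x) + w(e) - \dist(y) \geq 0$. The weight of a route in $X$ is $\mu$
plus the sum of its reduced weights. Hence the arcs of $X_j$ have reduced
weight less than $\theta - \mu$, and a route in $X_j$ has weight at most
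$\mu + \ell(\theta - \mu) \leq \ell^2 2^j$.
\qed
\end{proof}

The second lemma expresses unsatisfiability by short walks. Let $\cN$
contain a positive and a negative form of each of the $n$ variables, and
let $\bari$ be the form opposite to $i$. A valuation is a map
$\rho\colon \cN \to \Zset$ with $\rho(\bari) = -\rho(i)$. Every octagonal
literal can be written as $\rho(j) - \rho(i) \leq c$, a bound being
doubled so that $i = \barj$.

As in the reduction to 2-SAT in \cite{HochbaumMNT93}, let the
\emph{statement} $(i,t) \in \cN \times \Zset$ stand for $\rho(i) \leq t$.
Its negation is $(\bari, -t-1)$. A set $S$ of literals gives the following
implications, for all $t \in \Zset$:
\begin{itemize}
\item
$(i,t) \Rightarrow (i,t+1)$, for all $i$;
\item
$(i,t) \Rightarrow (j,t+c)$ and $(\barj,t) \Rightarrow (\bari,t+c)$, for
each literal $\rho(j) - \rho(i) \leq c$ in $S$;
\item
$(i,t) \Rightarrow (i,t-1)$, for each congruence literal in $S$ on the
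variable of $i$ that is false when $\rho(i) = t$.
\end{itemize}
These hold in all solutions of $S$. They are closed under contraposition
and invariant under adding $D$ to $t$. Reducing $t$ modulo $2D$ gives a
graph $G_S$ with $4nD$ nodes, in which each arc is weighted by the change
in $t$. The \emph{complement} of a node $(i,r)$ is $(\bari, -r-1)$.
For $D = 1$, the next lemma is a form of the consistency criterion of
\cite{LahiriM05} and \cite[Theorem~3]{BagnaraHZ08}.

\begin{lemma}
\label{lem:criterion}
The set $S$ is unsatisfiable if and only if $G_S$ has a negative cycle,
or has a walk $P$ from some node to its complement and a walk $P'$ back,
each with at most $4nD$ arcs, such that $w(P) + w(P') \leq 0$.
\end{lemma}
\begin{proof}
Starting from a true statement and repeating a negative cycle would give
arbitrarily small upper bounds on some $\rho(i)$. If $P$ and $P'$ exist
and $P$ starts at $(i,r)$, then $w(P) \equiv -2r-1 \pmod{2D}$. Hence
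$t \defeq -\bigl(w(P)+1\bigr)/2$ is an integer congruent to $r$ modulo
$D$. Following $P$ and $P'$ from $(i,t)$ shows that this statement and
its negation imply each other. In both cases $S$ is unsatisfiable.

Suppose that neither condition holds. Then no statement and its negation
imply each other: the two chains of implications would give walks of total
weight $0$, and deleting cycles would produce $P$ and $P'$. Moreover, all
walks have weight at least $-R$, for some $R \geq 0$. Let $T$ consist of
the statements $(i,t)$ with $t \geq R$ and all their consequences. All
members of $T$ have a non-negative second component, so $T$ contains no
statement together with its negation. Only finitely many statements are
undecided, in the sense that neither they nor their negations are in $T$.

While there is an undecided pair, choose a member $\sigma$ of the pair
that does not imply $\neg\sigma$, and add it to $T$ with all its
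consequences. No contradiction arises. Indeed, by contraposition, if
$\sigma$ implied the negation of a member of $T$, then $\neg\sigma$ would
be in $T$; and if it implied two opposite statements, it would imply
$\neg\sigma$. At the end, put
$\rho(i) \defeq \min\{\, t \mid (i,t) \in T \,\}$. As $T$ contains
exactly one of each pair of opposite statements, $\rho$ is finite and
$\rho(\bari) = -\rho(i)$. As $T$ is closed under the implications, $\rho$
satisfies $S$.
\qed
\end{proof}

\begin{delayedproof}[of Theorem~\ref{thm:upper}]
We may assume $n \leq 2m$. Let $G$ be the graph obtained from all $2m$
literals. Each of its arcs is either always present or controlled by one
literal. For each node, unroll $G$ into two layered graphs. The routes of
the first are the closed walks at that node with at most $4nD$ arcs. The
routes of the second are the walks to the complement and back, with at
most $4nD$ arcs each way, followed by an arc of weight $-1$. Connect all
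these graphs in parallel. The result has size polynomial in $m$ and $D$,
and its weights are $\bigO(C)$. By Lemma~\ref{lem:criterion}, $S$ is
unsatisfiable exactly when the arcs present for $S$ contain a negative
route. Now apply Lemmas~\ref{lem:routes} and~\ref{lem:circuits}.
\qed
\end{delayedproof}

\section{Difference Constraints with Congruences}
\label{sec:congruences}

One might hope to replace $D$ by $\log D$ in Theorem~\ref{thm:upper} when
the moduli are powers of one integer, as they are for alignment
constraints. The following theorem rules this out. From now on,
asymptotic notation may hide a dependence on the base $b$.

\begin{theorem}
\label{thm:lower}
Fix an integer $b \geq 2$. For all sufficiently large $d$, there are a
power $D = 2^{\Theta(d^2)}$ of $b$ and a list $\Phi_d$ of
$m = 2^{\Theta(d)}$ atoms with the following properties. The atoms are
bounds and difference atoms with constants $\bigO(D)$, and congruences
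$x \equiv 0 \pmod{b^k}$ with $b^k \leq D$. Every monotone circuit that
accepts exactly the unsatisfiable subsets of $\Phi_d$, and every refuting
encoding of $\Phi_d$, has size
\[
  2^{\Omega(d^2)} = D^{\Omega(1)} = m^{\Omega(\log m)}.
\]
\end{theorem}

By Theorem~\ref{thm:upper}, this bound is optimal for $\Phi_d$ up to the
constant in the exponent.

\subsection{The Hard Systems}

Put $N \defeq 2^d$ and $K \defeq \lfloor d/10 \rfloor$. Let $B$ be the
least power of $b$ with $B \geq 8N^2$, let $D \defeq B^d$, and let $L$ be
least with $2^{L-1} \geq 6D$, so that $L = \bigO(d^2)$.

The \emph{positions} are $0, \ldots, N$. Position $p > 0$ has modulus
$u_p \defeq B^j$, where $2^j$ is the largest power of two dividing $p$,
and $u_0 \defeq D$. For $1 \leq p \leq N$, \emph{link $p$} joins positions
$p-1$ and $p$. A link is \emph{inside} a set of positions if both its ends
belong to the set.

Each position $p$ has \emph{copies} $v \in \{1, \ldots, N^5\}$, with
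variables $x_{p,v}$. For every link $p$ and every pair of copies $v, v'$
there is a \emph{chain} of variables $z_0, \ldots, z_L$, where $z_0$ is
$x_{p-1,v}$ and the others are fresh. The list $\Phi_d$ consists of the
\emph{permanent} atoms
\[
  x_{p,v} \equiv 0 \pmod{u_p}, \qquad
  z_i - z_{i-1} \leq 2^{i-1}, \qquad
  x_{p,v'} - z_L \leq -3D
\]
and the \emph{optional} atoms
\[
  z_i - z_{i-1} \leq 0, \qquad x_{0,v} \leq 0, \qquad -x_{N,v} \leq -1,
\]
for all positions, copies and chains and for $1 \leq i \leq L$.
The permanent atoms will always be asserted.

A chain spells out one difference constraint in binary. For
$0 \leq e + 3D < 2^L$, let $A(p,v,v';e)$ be the set of its optional atoms
$z_i - z_{i-1} \leq 0$ such that the bit of weight $2^{i-1}$ in $e + 3D$
is zero. With these asserted, suitable $z_1, \ldots, z_L$ exist if and
only if $x_{p,v'} - x_{p-1,v} \leq e$.

For $|e| \leq 3D$ and $0 \leq k < L$, let $e^{(k)}$ be the least integer
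such that $e^{(k)} \geq e$ and $2^k$ divides $e^{(k)} + 3D$. Then
$e^{(k)} + 3D \leq 2^{L-1}$ and, whenever $-3D \leq e \leq e' \leq 3D$,
\begin{equation}
\label{eq:cover}
  A(p,v,v';e') \subseteq A(p,v,v';e^{(k)})
  \quad\text{for some $k$.}
\end{equation}
If $e = e'$, take $k = 0$. Otherwise, let $2^k$ be the weight of the
highest bit in which $e + 3D$ and $e' + 3D$ differ; every one-bit of
$e^{(k)} + 3D$ is then a one-bit of $e' + 3D$.

Circuits will be tested on two kinds of input.

\begin{definition}
\summary{(Thread.)}
Let $X_p$ be the set of pairs $(v,a)$, where $v$ is a copy and $a$ is a
multiple of $u_p$ in $[0,D)$. A \emph{thread} is a tuple
$\alpha = (v_p,a_p)_{0 \leq p \leq N}$ in $\prod_p X_p$. Its set of atoms
$\At(\alpha)$ consists of $x_{0,v_0} \leq 0$, $-x_{N,v_N} \leq -1$ and,
for each link $p$, the members of
\[
  A(p, v_{p-1}, v_p;\; a_p - a_{p-1} + u_p - 1).
\]
A \emph{partial thread} $\xi$ with domain $I$ is a member of
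$\prod_{p \in I} X_p$. The set $\At(\xi)$ consists of the atoms given as
above by the links inside $I$ and by those of the positions $0$, $N$ that
are in $I$.
\end{definition}

The atoms of a thread are unsatisfiable. Indeed $a_0 = a_N = 0$ and,
rounding down at each position, they imply $x_{p,v_p} \leq a_p$ for all
$p$.

\begin{definition}
\summary{(Table.)}
A \emph{table} $\beta$ has a \emph{value} $\beta(p,v)$, which is a
multiple of $u_p$ in $[-D,2D)$, for each position and copy, and an
\emph{index} $k(p,v,v') \in \{0, \ldots, L-1\}$ for each chain.
The set $\At(\beta)$ consists of the optional bounds that hold when
$x_{p,v} = \beta(p,v)$ and, for each chain, the members of
$A(p,v,v';e^{(k)})$, where $e = \beta(p,v') - \beta(p-1,v)$ and
$k = k(p,v,v')$.
\end{definition}

The atoms of a table are satisfiable, with $x_{p,v} = \beta(p,v)$.
We say that a gate accepts a thread or a table if it accepts the
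corresponding set of atoms. The \emph{density} of a set of threads is the
fraction of all threads that it contains.

Informally, if a table satisfies the two bounds of a thread, the
differences $a_p - \beta(p,v_p)$ start non-negative and end negative.
A link at which they become negative is violated, and a circuit has in
effect to find such a link. We will show that a gate of a small circuit
can keep track of only $K$ positions, and that the violated link can
always be moved away from them. The first two lemmas below move the link;
the other two analyze a gate.

\subsection{Moving the Violated Link}

For a link $f$ and $0 \leq j \leq d$, let $\Lambda_j(f)$ be the interval
of positions $[l, l + 2^j]$, with $l$ a multiple of $2^j$, that contains
both ends of $f$. Let $\Lambda_j^\circ(f)$ be this interval without its
endpoints. Note that $u_p$ divides $B^{j-1}$ for all
$p \in \Lambda_j^\circ(f)$.

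\begin{definition}
\summary{(Profile.)}
For a link $f$, an \emph{$f$-profile} is a sequence of integers
$\delta_0, \ldots, \delta_N$ such that
\begin{align}
\label{eq:P1}
  & u_p \mid \delta_p \text{ and } |\delta_p| \leq D \text{ for all $p$},
    \qquad \delta_0 \geq 0 > \delta_N; \\
\label{eq:P2}
  & \delta_p - \delta_{p-1} \geq -u_p \text{ for all links $p$,
    strictly if $p \neq f$}; \\
\label{eq:P3}
  & |\delta_p| \leq B^{j-1}
    \text{ for all $j$ and all $p \in \Lambda_j^\circ(f)$}.
\end{align}
The \emph{standard} $f$-profile has $\delta_p = 0$ for $p < f$ and
$\delta_p = -u_p$ for $p \geq f$.
\end{definition}

If $p \neq f$ and $\delta_{p-1} \geq 0$, then $\delta_p > -u_p$ and so
$\delta_p \geq 0$. It follows that every $f$-profile is non-negative for
$p < f$ and negative for $p \geq f$.

\begin{definition}
\summary{(Fitting and safe partial threads.)}
A partial thread $\xi = (v_p,a_p)_{p \in I}$ \emph{fits} a table $\beta$
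\emph{at} a link $f$ if $f$ is not inside $I$,
$\At(\xi) \subseteq \At(\beta)$, and some $f$-profile satisfies
$\delta_p = a_p - \beta(p,v_p)$ for all $p \in I$.
It is \emph{safe} for $\beta$ if it fits $\beta$ at more than $2K$ links.
\end{definition}

If $\xi$ fits $\beta$ at $f$, so does every restriction of $\xi$.
The standard profiles show that the empty partial thread is safe for
every table.

We now define the perturbations. Fix a set $I$ of at most $K$ positions
and a link $f$ not inside $I$, and write $\Lambda_j$ for $\Lambda_j(f)$.
Let
\[
  J \defeq \bigl\{\, j \bigm| \lceil d/2 \rceil \leq j < d, \;
      I \cap \Lambda_{j+1}^\circ = I \cap \Lambda_j^\circ \,\bigr\}.
\]
Each member of $I$ excludes at most one $j$, so
$|J| \geq \lfloor d/2 \rfloor - K \geq 4K$.
Let $r(p)$ be the number of links $q \leq p$ that are not inside $I$.
For $j \in J$, let $o_j$ be the common endpoint of $\Lambda_j$ and
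$\Lambda_{j+1}$, and put
\[
  \varphi_j(p) \defeq
  \begin{cases}
    \bigl(r(p) - r(o_j)\bigr) B^{j-1},
      &\text{if $p \in \Lambda_j^\circ$;} \\
    0, &\text{otherwise.}
  \end{cases}
\]
Thus $u_p$ divides $\varphi_j(p)$, and $|\varphi_j(p)| \leq N B^{j-1}$.
For $\xi$ with domain $I$ and $t \in \Zset^J$, let $\xi +_f t$ be
obtained by keeping the copies of $\xi$ and replacing each $a_p$ by
$a_p + \sum_{j \in J} t_j \varphi_j(p)$. This is a partial thread if the
new values lie in $[0,D)$. We call $t$ \emph{positive} if $t \neq 0$, all
$|t_j| < N$, and the non-zero entry of greatest index is positive.

\begin{lemma}
\label{lem:shift}
Let $\xi$ have domain $I$, with $|I| \leq K$, and let it fit $\beta$ at
$f$. If $t$ is positive and $\xi' \defeq \xi +_f t$ is a partial thread,
then $\xi'$ is safe for $\beta$.
\end{lemma}
\begin{proof}
Each $\varphi_j$ has equal values at the two ends of a link inside $I$.
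This is clear if both ends or neither end lie in $\Lambda_j^\circ$.
Otherwise one end is an endpoint of $\Lambda_j$. It must be $o_j$,
because the midpoint of $\Lambda_{j+1}$ is not in $I$, and then both
values are zero. Hence $\At(\xi') = \At(\xi) \subseteq \At(\beta)$.

Let $\delta$ be an $f$-profile witnessing that $\xi$ fits $\beta$, and let
$j$ be the greatest index with $t_j \neq 0$. Let $c$ be the midpoint of
$\Lambda_{j+1}$, so that $u_c = B^j$. Define
$s_p \defeq \sum_i t_i \varphi_i(p)$ for $p \in I$ and
$s_p \defeq t_j \varphi_j(p)$ for $p \notin I$. Then $s$ vanishes outside
$\Lambda_j^\circ$, $u_p$ divides $s_p$, and
\begin{equation}
\label{eq:lower-order}
  \bigl| s_p - t_j \varphi_j(p) \bigr|
    \leq \sum_{i < j} N^2 B^{i-1}
    \leq 2 N^2 B^{j-2} \leq B^{j-1}/4.
\end{equation}
Consider a link $q$ inside $\Lambda_j$ that does not have $c$ as an end.
If $q$ is inside $I$, then $s_q = s_{q-1}$. Otherwise
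$\varphi_j(q) - \varphi_j(q-1) = B^{j-1}$, so $t_j \geq 1$
and~\eqref{eq:lower-order} give $s_q > s_{q-1}$. Since $f$ is not inside
$I$, the sequence $\delta + s$ satisfies the \emph{strict} inequality
of~\eqref{eq:P2} at every such link. Also, by~\eqref{eq:P3}
and~\eqref{eq:lower-order},
\begin{equation}
\label{eq:absorbed}
  |\delta_p + s_p| \leq (N^2 + 2) B^{j-1} < B^j
  \qquad\text{for all $p \in \Lambda_j^\circ$.}
\end{equation}

Let $\Lambda'$ be the half of $\Lambda_{j+1}$ other than $\Lambda_j$, with
endpoints $c$ and $e$, and let $f'$ be any link inside $\Lambda'$. Define
$\delta'$ to be the standard $f'$-profile on $\Lambda'$ and $\delta + s$
elsewhere. We show that $\delta'$ is an $f'$-profile, starting with the
two endpoints of $\Lambda'$. Note that $u_e \geq B^{j+1}$.

Suppose first that $\Lambda'$ is the right half. Then $e > f$, so
\[
  0 > \delta_e > \delta_{e-1} - u_e \geq -B^j - u_e > -2u_e.
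\]
Hence $\delta_e = -u_e = \delta'_e$. Moreover $\delta'_c = 0$,
so~\eqref{eq:absorbed} gives $\delta'_c - \delta'_{c-1} > -u_c$.

Suppose instead that $\Lambda'$ is the left half. Then $e + 1 < f$, so
\[
  0 \leq \delta_e < \delta_{e+1} + u_{e+1} \leq B^j + 1 \leq u_e.
\]
Hence $\delta_e = 0 = \delta'_e$. Moreover $\delta'_c = -B^j$,
so~\eqref{eq:absorbed} gives $\delta'_{c+1} - \delta'_c > 0$.

In both cases the strict inequality of~\eqref{eq:P2} holds for $\delta'$
at all links inside $\Lambda_j$. Furthermore, $\delta'$ differs from
$\delta$ only on $\Lambda_{j+1}^\circ$, where $|\delta'_p| \leq B^j$.
This gives~\eqref{eq:P1}. Property~\eqref{eq:P2} is inherited from the
standard profile at the links inside $\Lambda'$, and from $\delta$ at the
links not inside $\Lambda_{j+1}$. For~\eqref{eq:P3}, if $i \leq j$ then
$\Lambda_i(f') \subseteq \Lambda'$, where $\delta'$ is standard. If
$i > j$, then $\Lambda_i(f') = \Lambda_i(f)$, and all changed entries have
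absolute value at most $B^j \leq B^{i-1}$.

Finally, as $j \in J$, the only position of $\Lambda'$ that can belong to
$I$ is $e$. Hence $f'$ is not inside $I$, and
$\delta'_p = \delta_p + s_p$ for all $p \in I$. Therefore $\xi'$ fits
$\beta$ at each of the $2^j > 2K$ links inside $\Lambda'$.
\qed
\end{proof}

Let $\cC$ be a set of partial threads, each with at most $K$ positions.
A member $\xi$ is \emph{extreme} in $\cC$ if, for some link $f$ not
inside its domain, there is no positive $t$ with $\xi +_f t \in \cC$.
The next lemma says that few members are extreme. We will discard them
once for each gate. This is the step that fails for real gates, which
would need one set $\cC$ for each threshold of their output.

\begin{lemma}
\label{lem:extreme}
The threads that extend some extreme member of $\cC$ have density at most
$N^{-K}$.
\end{lemma}
\begin{proof}
Fix $I$ and $f$, and let $Z$ be the set of members with domain $I$ that
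are extreme because of $f$. The translates $Z +_f t$, for
$t \in \{0, \ldots, N-1\}^J$, are pairwise disjoint. Indeed, suppose that
$\xi +_f t = \xi' +_f t'$ with $\xi, \xi' \in Z$ and $t \neq t'$. By
symmetry we may assume that $t - t'$ is positive, and then
$\xi +_f (t - t') = \xi' \in \cC$, a contradiction.

A translation changes each value by at most $2N^2 B^{d-2} \leq D$. So all
translates lie in the set of tuples whose values are multiples of $u_p$ in
$[-D,2D)$, which has $3^{|I|} \prod_{p \in I} |X_p|$ members. The threads
extending a member of $Z$ therefore have density at most
$3^K N^{-4K}$. There are at most $(N+2)^K$ choices of $I$ and $N$ choices
of $f$, and $N (3N+6)^K N^{-4K} \leq N^{-K}$.
\qed
\end{proof}

\subsection{Following a Circuit}

\begin{definition}
\summary{(Spread set.)}
Let $\xi$ be a partial thread with domain $I$. A non-empty set $P$ of
threads is \emph{spread with core $\xi$} if all its members extend $\xi$
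and, for every partial thread $\eta$ whose domain $H$ is disjoint from
$I$, the fraction of members of $P$ that extend $\eta$ is at most
$\prod_{p \in H} N/|X_p|$.
\end{definition}

The following is the density-restoring partition of \cite{GoosPW17}.

\begin{lemma}
\label{lem:partition}
Every set $F$ of threads can be partitioned into a remainder of density
at most $N^{-K}$ and spread sets whose cores are distinct and have at most
$K$ positions. If $F$ has density greater than $1/N$, one of the cores is
empty.
\end{lemma}
\begin{proof}
For $\xi$ with domain $I$, let $\mu(\xi)$ be the fraction of the threads
extending $\xi$ that lie in $F$. While $F$ has density greater than
$N^{-K}$, choose $\xi$ maximizing $N^{-|I|} \mu(\xi)$ and remove from $F$
all its members that extend $\xi$. Maximality gives
$\mu(\xi \cup \eta) \leq N^{|H|} \mu(\xi)$, which says that the removed
set is spread with core $\xi$. Comparison with the empty partial thread
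shows that $N^{-|I|}$ is at least the current density of $F$, which gives
both claims on the size of the cores. No $\xi$ is chosen twice.
\qed
\end{proof}

The last lemma plays the part of the sunflower lemma in
\cite{LovettMMPZ22}. A \emph{random table} has independent uniform
entries.

\begin{lemma}
\label{lem:match}
Let $P$ be spread with core $\xi$, and associate with each $\alpha \in P$
a set $I(\alpha)$ of at most $2K$ positions. With probability at least
$1 - \exp(-N/2)$, a random table $\beta$ has the following property:
if $\xi$ is safe for $\beta$, then, for some $\alpha \in P$, the
restriction of $\alpha$ to $I(\alpha)$ fits $\beta$ at some link.
\end{lemma}
\begin{proof}
Let $\xi = (v_p,a_p)_{p \in I}$. Condition on the values $\beta(p,v_p)$
for $p \in I$ and on the indices $k(p,v_{p-1},v_p)$ for the links inside
$I$. These entries determine the links at which $\xi$ fits $\beta$, and
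we may assume that there are more than $2K$ of them. For each
$\alpha \in P$, choose one that is not inside $I(\alpha)$. Some link $f$
is chosen by all members of a set $P' \subseteq P$ with
$|P'| \geq |P|/N$. Fix an $f$-profile $\delta$ witnessing that $\xi$ fits
$\beta$ at $f$.

For $\alpha = (v_p,a_p)_p \in P'$, we prescribe some further entries of
$\beta$. For each $p \notin I$, prescribe
$\beta(p,v_p) = a_p - \delta_p$, which is a legal value by~\eqref{eq:P1}.
This equation then holds at all positions, so~\eqref{eq:P2} gives
\[
  \beta(p,v_p) - \beta(p-1,v_{p-1}) \leq a_p - a_{p-1} + u_p - 1
  \qquad\text{for all links $p \neq f$.}
\]
For each such link that is not inside $I$, use~\eqref{eq:cover} to
prescribe an index $k(p,v_{p-1},v_p)$ for which $\At(\beta)$ contains the
atoms of $\alpha$ at that link. For $f$, prescribe index $0$. Let
$E_\alpha$ be the event that all these prescriptions are met. If it
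occurs, $\At(\beta)$ contains all atoms of $\alpha$ other than those of
link $f$; the two bounds are included because
$\delta_0 \geq 0 > \delta_N$. The restriction of $\alpha$ to $I(\alpha)$
then fits $\beta$ at $f$. It remains to show that some $E_\alpha$ is very
likely to occur.

Independently for each $p \notin I$, split the copies uniformly at random
into $N$ numbered groups of size $N^4$. Fix a number $g$. Let $E'_\alpha$
be the event that $E_\alpha$ occurs and that $v_p$ is in group $g$ for all
$p \notin I$. These events all have the same probability $\pi > 0$. Let
$Y$ count those that occur.

Take $\alpha, \alpha' \in P'$, and let $H$ be the set of positions outside
$I$ at which they use the same copy. If their values differ at a position
in $H$, their events are disjoint. Otherwise they agree on $H$, and
\[
  \Pr[E'_\alpha \cap E'_{\alpha'}]
    \leq \pi^2 \prod_{p \in H} \Bigl( N \cdot \frac{3D}{u_p} \cdot L^2 \Bigr).
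\]
Here the factor $N$ accounts for a shared copy being in group $g$; two
distinct copies are both in that group with probability at most $N^{-2}$.
The factor $3D/u_p$ accounts for a shared value. The factor $L^2$ accounts
for shared indices, each of which belongs to a link with an end in $H$.

As $P$ is spread and $|P'| \geq |P|/N$, the fraction of pairs from $P'$
that agree on a given set $H$ disjoint from $I$ is at most
$\prod_{p \in H} N^2/|X_p|$. Since $|X_p| = N^5 D/u_p$, summing over $H$
gives
\[
  \frac{\Exp[Y^2]}{\Exp[Y]^2}
    \leq \Bigl( 1 + \frac{3L^2}{N^2} \Bigr)^{N+1} \leq 2
\]
for large $d$. By the Cauchy--Schwarz inequality, $\Pr[Y > 0] \geq 1/2$.

For a fixed splitting, let $q_g$ be the probability that $Y > 0$ for the
number $g$. By averaging, some splitting has $\sum_g q_g \geq N/2$.
For this splitting, different numbers $g$ involve disjoint sets of
unconditioned entries of $\beta$. Hence the probability that no $E_\alpha$
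occurs is at most $\prod_g (1 - q_g) \leq \exp(-N/2)$.
\qed
\end{proof}

\begin{delayedproof}[of Theorem~\ref{thm:lower}]
The list $\Phi_d$ has $\Theta(N^{11} L)$ atoms, with constants and moduli
as stated. By Lemma~\ref{lem:circuits}, it is enough to prove the bound
for circuits. Set the permanent atoms to true, and suppose that a monotone
circuit with at most $N^K/4$ gates accepts all threads and no table.

Process the gates in topological order, discarding some threads at each.
For a gate $g$, let $F_g$ be the set of threads that $g$ accepts and that
were not discarded at earlier gates. Partition $F_g$ by
Lemma~\ref{lem:partition}, and let $\cC_g$ be the set of cores. Discard the
remainder, and also all threads that extend an extreme member of $\cC_g$.
By Lemma~\ref{lem:extreme}, each gate discards density at most $2N^{-K}$.
So $F_g$ has density at least $1/2$ at the output gate, and the empty
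partial thread is one of its cores.

Let $g$ be an AND or OR gate with arguments $g_1$ and $g_2$, and let
$\alpha \in F_g$. If $g_i$ accepts $\alpha$, then $\alpha \in F_{g_i}$ and
$\alpha$ was not discarded at $g_i$. Hence it extends a core
$\xi_i(\alpha)$ that is not extreme in $\cC_{g_i}$. Let $I(\alpha)$ be the
union of the domains of these one or two cores. Apply
Lemma~\ref{lem:match} to every spread set of every such gate. A gate has
at most
\[
  \bigl( 1 + (N+1) N^5 D \bigr)^K = 2^{\bigO(d^3)}
\]
cores, and each application fails with probability at most
$\exp(-2^{d-1})$. For large $d$, we can therefore fix one table $\beta$
for which no application fails.

We prove by induction that, \emph{if some $\xi \in \cC_g$ is safe for
$\beta$, then $g$ accepts $\beta$}. Let $P \subseteq F_g$ be the spread
set with core $\xi$. If $g$ is a constant, it is true, because $P$ is not
empty.

Suppose that $g$ is an input. All members of $P$ contain its atom, so they
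use the same copy at the one or two positions to which the atom refers.
At a position $p$ outside the domain of $\xi$, a given copy is used by a
fraction at most $(D/u_p) \cdot N/|X_p| = N^{-4}$ of $P$. So these
positions are in the domain, and the atom is in
$\At(\xi) \subseteq \At(\beta)$.

Suppose that $g$ has arguments $g_1$ and $g_2$. By the choice of $\beta$,
there are $\alpha \in P$ and a link $f$ such that the restriction of
$\alpha$ to $I(\alpha)$ fits $\beta$ at $f$. Let $g_i$ accept $\alpha$.
Then $\xi_i(\alpha)$ fits $\beta$ at $f$. As it is not extreme, there is a
positive $t$ with $\xi_i(\alpha) +_f t \in \cC_{g_i}$. This core is safe
for $\beta$ by Lemma~\ref{lem:shift}, so $g_i$ accepts $\beta$ by
induction. Thus every argument of $g$ that accepts $\alpha$ also accepts
$\beta$. Since $g$ is monotone and accepts $\alpha$, it accepts $\beta$.

The empty core of the output gate is safe for $\beta$, so the circuit
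accepts a table, a contradiction. Every circuit therefore has more than
$N^K/4 = 2^{\Omega(d^2)}$ gates.
\qed
\end{delayedproof}

\section{Arbitrary Templates}
\label{sec:templates}

We can now characterize the octagonal languages. The point is that a
single non-octagonal template can express divisibility by all powers of
some integer.

\begin{theorem}
\label{thm:characterization}
Let $\Gamma$ be a set of templates. If all of them are octagonal, every
list of $\Gamma$-atoms has a tight encoding of size polynomial in the
binary length of the list. Otherwise, for infinitely many $m$, there is a
list of $m$ $\Gamma$-atoms, with constants of $\bigO(\log^2 m)$ bits, all
of whose refuting encodings have size $m^{\Omega(\log m)}$.
The implied constants in the second case depend on $\Gamma$.
\end{theorem}
\begin{proof}
The first case is Theorem~\ref{thm:upper} with $D = 1$. For the second,
fix a non-octagonal template $(a_1, \ldots, a_k) \in \Gamma$.

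We first find coprime non-zero integers $a$ and $a'$, with $|a| \geq 2$,
such that every inequality $ax + a'y \leq c$ and its negation can be
expressed by $\bigO(1)$ literals with fresh auxiliary variables. Bounds
allow us to fix any argument of the template to zero. If two entries have
different absolute values, keep those two arguments and divide by the
greatest common divisor of their coefficients. Otherwise all entries are
$\pm 1$ and $k \geq 3$, so we may assume $a_1 = a_2$. An equation with
right-hand side $0$ is the conjunction of an atom with constant $0$ and a
negated atom with constant $-1$. The equations $a_1 x + a_3 z = 0$ and
$a_1 x' + a_3 z = 0$ express $x' = x$, and then
$a_1 x + a_2 x' + a_3 y$ equals $2a_1 x + a_3 y$. So we can take
$(a,a') = (2a_1,a_3)$.

Let $b \defeq |a|$, and take the list $\Phi_d$ of Theorem~\ref{thm:lower}
for this base. As $a$ and $a'$ are coprime, the equations
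\begin{equation}
\label{eq:divisibility}
  a y_i + a' y_{i-1} = 0 \qquad (1 \leq i \leq h)
\end{equation}
have an integer solution $y_1, \ldots, y_h$ if and only if $b^h$ divides
$y_0$. Represent each variable $x$ of $\Phi_d$ by a variable $y$ standing
for $bx$. Give it a companion $\hat{y}$, and always assert
$a\hat{y} + a'y = 0$, which forces $y$ to be a multiple of $b$.

A bound on $x$ becomes a bound on $y$. A congruence
$x \equiv 0 \pmod{b^{h-1}}$ becomes a copy of~\eqref{eq:divisibility} with
$y_0 = y$, where $h = \bigO(d^2)$. If $y'$ represents $x'$, then
\[
  a\hat{y} + a'y' = a'b\,(x' - x).
\]
So $x' - x \leq c$ becomes $a\hat{y} + a'y' \leq |a'|bc$ if $a' > 0$, and
the same inequality with the roles of $y$ and $y'$ exchanged if $a' < 0$.

A subset of $\Phi_d$ is satisfiable if and only if its translation is
satisfiable together with the companion equations. Let $\Psi_d$ list all
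the $\Gamma$-atoms used. It has $m = 2^{\Theta(d)}$ atoms, with constants
of $\bigO(d^2)$ bits. Each input of $U_{\Psi_d}$ is, under the translation,
a constant or a disjunction of inputs for atoms of $\Phi_d$. By
Theorem~\ref{thm:lower}, monotone circuits for $U_{\Psi_d}$ therefore have
size $2^{\Omega(d^2)}$. By Lemma~\ref{lem:circuits}, so do the refuting
encodings of $\Psi_d$.
\qed
\end{proof}

In particular, the template $(1,-2)$ has no refuting encodings of
polynomial size, although its satisfiability problem is solvable in
polynomial time \cite{deVlas24}. The lower bound places no restriction on
the auxiliary variables or on the time spent constructing the encoding.

\section{Conclusion and Future Work}
\label{sec:conclusion}

Among the template languages over the integers, with bounds and negation,
the octagonal ones are exactly those whose complete inference can be
delegated to unit propagation on polynomially many clauses. The special
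position of octagons noted in \cite{BagnaraHZ08} can thus be stated as an
equivalence, with no complexity assumption. By the same measure,
one-variable congruences with a polynomially bounded common multiple of
the moduli can be added at polynomial cost, while congruences modulo
arbitrary powers of two cannot.

We have not determined the optimal size for non-octagonal languages. In
particular, it is open whether all lists of atoms $x - 2y \leq c$ have
tight encodings of quasi-polynomial size. The polynomial in
Theorem~\ref{thm:upper} also has a high degree, which would have to be
reduced considerably for the encoding to compete with a dedicated closure
algorithm.

\end{document}
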